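# An Optimal Algorithm for Size Constrained 2-Clustering in the Manhattan Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of splitting $n$ points of $\mathbb{R}^2$ into two clusters of prescribed sizes $k$ and $n-k$ with least total dispersion. Under the Manhattan norm, Lin, Bertoni and Goldwurm solved it in $O(n^2\log n)$ time. We give a deterministic algorithm taking $O(n\log n)$ time, and we prove that this is optimal for algebraic computation trees for every $2\le k\le n/2$. The algorithm places two corners of the rectangle spanned by the centroids on two monotone chains, and then searches a Monge matrix indexed by these chains. The time for solving all sizes together drops from $O(n^3\log n)$ to $O(n^2\log n)$ under the Manhattan norm, and from $O(n^2\log n)$ to $O(n^2)$ under the Euclidean norm. Linear space suffices throughout.

*Keywords:* exact clustering, cluster size constraints, Manhattan norm, 2-median, Monge matrix, lower bounds

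## 1. Introduction

Clustering asks for a partition of a point set into groups that are concentrated around their centres. Exact solutions are usually hard to find. With squared Euclidean distances, the problem is NP-hard for two clusters in unbounded dimension [2] and for an unbounded number of clusters in the plane [15]. Prescribing the cluster sizes does not remove the hardness in unbounded dimension [5].

Lin, Bertoni and Goldwurm [14] studied the basic tractable case, in which $n$ points of the plane are split into two clusters of sizes $k$ and $n-k$. They named it 2-SCC-2, and distinguished the *plain* problem, for one value of $k$, from the *full* problem, for all values. They solve the plain problem in $O(nk^{1/3}\log^2 n)$ time under the Euclidean norm and in $O(n^2\log n)$ time under the Manhattan norm (see also [4]). For the full problem their bounds are $O(n^2\log n)$ and $O(n^3\log n)$, respectively.

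Their plain Euclidean algorithm enumerates $k$-sets, so it benefits from any improvement of Dey's bound [7]. A power saving for halving lines was announced in [16], and Gu [12] has since announced the bound $n^{1+o(1)}$ (see the account in [13]). This makes the Euclidean running time $n^{1+o(1)}$, and we do not improve it further. The Manhattan bounds are unaffected by these results and, to our knowledge, are still the best known. Even without size constraints, the rectilinear two-median algorithm of Golin and Zhang [10], which allows weights, takes $O(n^3\log n)$ time on points with distinct coordinates.

We determine the complexity of the plain Manhattan problem. It can be solved in $O(n\log n)$ time and $O(n)$ space, with no general position assumption (Theorems 1 and 2). Moreover, $\Omega(n\log n)$ operations are necessary for each $k$ with $2\le k\le n/2$ (Theorem 3). The full Manhattan problem is therefore solvable in $O(n^2\log n)$ time (Corollary 2). We also observe that topological sweeping removes the logarithm from the full Euclidean bound (Proposition 4).

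It is suggested in [14] that a better count of the clusters cut off by Manhattan separating curves might lead to a faster algorithm. That count can be quadratic (Remark 1), so we avoid enumeration. We show that the optimum is the least entry of a Monge matrix with $O(n)$ rows and columns. We also show that the corresponding clusters undergo only $O(n)$ changes along any monotone path in this matrix.

The use of Monge matrices is classical in one-dimensional clustering [17, 11], and our search is the standard divide and conquer for row minima [1]. Removing, in each subproblem, the elements whose status is already decided is also a known device; it is used for spanning trees in [9]. The new ingredients are the structural results of Sections 3 and 4, which make these tools applicable in the plane.

## 2. Problem definition

We write $p=(p_x,p_y)$, $\sigma(p)=p_x+p_y$ and $t_+=\max(t,0)$. The relation $p\le q$ is meant coordinatewise, and a *chain* of points is a set totally ordered by it. We say that $p$ is *north-west* of $q$ if $p_x<q_x$ and $p_y>q_y$. For a real function $\psi$ on a finite set $Y$, we denote by $M_\kappa(Y,\psi)$ the sum of its $\kappa$ smallest values, counted with multiplicity.

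Under the Manhattan norm, the *weight* of a finite non-empty set $A\subset\mathbb{R}^2$ is
$$W(A)=\min_{c\in\mathbb{R}^2}\sum_{p\in A}\|p-c\|_1 .$$
A minimizer $c$ is a *centroid* of $A$. The centroids are the points whose two coordinates are medians of the corresponding coordinates of $A$. Under the Euclidean norm, $\|p-c\|_1$ is replaced by $\|p-c\|_2^2$.

> **2-SCC-2 problem**
> Input: a set $X$ of $n$ points of $\mathbb{R}^2$ and an integer $k$ with $1\le k\le n/2$.
> Output: a partition $\{A,B\}$ of $X$ with $|A|=k$ for which $W(A)+W(B)$ is least.

The optimal weight is denoted by $W^*$. The norm is the Manhattan one except in Section 8.2. Arithmetic operations and comparisons have unit cost, and we use linear-time selection [6] freely.

## 3. The 2-SCC-2 problem under Manhattan norm

Translate $X$ so that the origin is one of its centroids. A *box* is a possibly degenerate rectangle $R=[a_x,b_x]\times[a_y,b_y]$ containing the origin. Its corners $a$ and $b$ serve as tentative centroids, and we set
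$$\Phi(R)=\min_{A\subseteq X,\ |A|=k}\Big(\sum_{p\in A}\|p-a\|_1+\sum_{p\in X\setminus A}\|p-b\|_1\Big).\tag{1}$$

**Lemma 1.** *Every box satisfies $\Phi(R)\ge W^*$. After one of the four reflections $(x,y)\mapsto(\pm x,\pm y)$ is applied to $X$, equality holds for some box.*

*Proof.* The inequality is immediate. Let $\{A,B\}$ be optimal, and consider the convex functions $\sum_{p\in A}|p_x-t|$ and $\sum_{p\in B}|p_x-t|$. If both had all their minimizers in $(0,\infty)$, their sum would strictly decrease to the right of $0$. This is impossible, since $0$ minimizes the sum. The same holds for $(-\infty,0)$, and for the ordinates. Hence $A$ and $B$ have centroids $a$ and $b$ with $a_xb_x\le0$ and $a_yb_y\le0$. A suitable reflection gives $a\le(0,0)\le b$. □

We describe a box by its *other* two corners,
$$u=(a_x,b_y),\qquad v=(b_x,a_y),$$
and write $R=(u,v)$. Any $u$ with $u_x\le0\le u_y$ and any $v$ with $v_y\le0\le v_x$ define a box.

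The *score* $s_R(p)$ is the sum of the coordinates of the point of $R$ nearest to $p$. Explicitly,
$$s_R(p)=\sigma(p)+(u_x-p_x)_+-(p_y-u_y)_++(v_y-p_y)_+-(p_x-v_x)_+ .\tag{2}$$
Checking each coordinate separately gives
$$\|p-a\|_1-\|p-b\|_1=2s_R(p)-\sigma(u)-\sigma(v).$$
Thus any $k$ points of smallest score attain the minimum in (1); this is the separation result of [14] in our notation. Moreover,
$$\Phi(u,v)=f(u)+g(v)+2M_k(X,s_R),\tag{3}$$
where
$$f(u)=\sum_{p\in X}|p_y-u_y|-k\sigma(u),\qquad g(v)=\sum_{p\in X}|p_x-v_x|-k\sigma(v).$$

**Remark 1.** Quadratically many clusters can arise in this way. Before the translation, take the three groups of points $(i-3m,10m)$, $(i,0)$ and $(i+3m,-10m)$, for $1\le i\le m$, and let $k=m$. Given non-negative integers with $c_1+c_2+c_3=m$, choose $u=(-10m,\,3m+c_2-c_1)$ and $v=(10m,\,-3m+c_2-c_3)$. The points of score at most $c_2$ are then the first $c_1$, $c_2$ and $c_3$ points of the three groups.

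We now restrict the positions of $u$ and $v$. A *grid point* is a point whose abscissa occurs among the abscissae of $X$ and whose ordinate occurs among the ordinates of $X$. Call a pair $(P,Q)$ of subsets of $X$ *large* if
$$|P|\ge \frac k2,\qquad |Q|\ge\frac{n-k}2,\qquad |P\cup Q|\ge\frac n2 .$$
Let $L(u)=\{p\in X:p_x<u_x\}$ and $T(u)=\{p\in X:p_y>u_y\}$. Define $\bar L(u)$ and $\bar T(u)$ in the same way with weak inequalities.

**Definition 1.** The set $U$ consists of the grid points $u$ with $u_x\le0\le u_y$ such that $(\bar L(u),\bar T(u))$ is large and $(L(u),T(u))$ is not. The set $V$ is defined in the same way with the two coordinates exchanged. It thus uses the quadrant $v_y\le0\le v_x$ and the pair $(\{p:p_y<v_y\},\{p:p_x>v_x\})$.

**Proposition 1 (Two Chains).** *The sets $U$ and $V$ are chains of fewer than $2n$ points each. Once $X$ is sorted by each coordinate, they can be listed in order in $O(n)$ time. If some box has $\Phi=W^*$, then so does a box $(u,v)$ with $u\in U$ and $v\in V$.*

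*Proof.* Suppose that $u,u'\in U$ and $u$ is north-west of $u'$. Then $\bar L(u)\subseteq L(u')$ and $\bar T(u)\subseteq T(u')$, so $(L(u'),T(u'))$ is large, a contradiction. Thus $U$ is a chain in a grid with at most $n$ rows and columns, and $|U|<2n$.

Let $\xi_1<\xi_2<\cdots$ be the distinct abscissae of $X$, and $\eta_1>\eta_2>\cdots$ its distinct ordinates. Put $P_i=\{p\in X:p_x\le\xi_i\}$, $Q_j=\{p\in X:p_y\ge\eta_j\}$ and $P_0=Q_0=\emptyset$. Let $\rho(i)$ be the least $j$ for which $(P_i,Q_j)$ is large, or $\infty$ if there is none. This function is non-increasing. It is therefore computed in $O(n)$ time by increasing $i$ and decreasing $j$ while maintaining the three cardinalities. The points of $U$ are the points $(\xi_i,\eta_j)$ of the prescribed quadrant with $\rho(i)\le j\le\rho(i-1)$. The set $V$ is handled symmetrically.

For the last claim, suppose that $\Phi(R)=W^*$. Then, for *every* set $A$ attaining (1), the corners $a$ and $b$ are centroids of $A$ and of $B=X\setminus A$. In particular the boxes with $\Phi=W^*$ form a compact set. Choose one of largest perimeter, and omit the argument $u$ from $L,T,\bar L,\bar T$.

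For every $A$ attaining (1), $a_x$ is the smallest median of the abscissae of $A$, and $b_y$ is the largest median of the ordinates of $B$. Otherwise the box could be enlarged at no cost. Hence $u$ is a grid point and
$$|A\cap L|<\frac k2\le|A\cap\bar L|,\qquad |B\cap T|<\frac{n-k}2\le|B\cap\bar T| .\tag{4}$$
Since $A$ and $B$ are disjoint, $(\bar L,\bar T)$ is large.

Now make a particular choice of $A$. Sort $X$ by score, breaking ties by increasing value of $\mathbf 1_T-\mathbf 1_L$, and take the first $k$ points. Scores are at most $\sigma(u)$ on $L$ and at least $\sigma(u)$ on $T$. Therefore all of $L\setminus T$ precedes all of $T$, and all of $L$ precedes all of $T\setminus L$. We apply (4) in three cases.

- If $L\subseteq A$, then $|L|<k/2$.
- If $T\subseteq B$, then $|T|<(n-k)/2$.
- Otherwise $B$ meets $L$ and $A$ meets $T$, so $T\setminus L\subseteq B$ and $L\setminus T\subseteq A$. Hence $L\cup T\subseteq(A\cap L)\cup(B\cap T)$, and $|L\cup T|<n/2$.

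In every case $(L,T)$ is not large, so $u\in U$. Exchanging the coordinates shows that the same box has $v\in V$. □

List $U$ in decreasing order $u_1\ge u_2\ge\cdots$ and $V$ in increasing order $v_1\le v_2\le\cdots$. Set
$$R_{ij}=(u_i,v_j),\qquad \Phi[i,j]=\Phi(R_{ij}).$$
It remains to find the least entry of this matrix for each of the four reflections.

## 4. Some properties of boxes

For boxes $R=(u,v)$ and $R'=(u',v')$, write $R\sqsubseteq R'$ if $u'\le u$ and $v'\ge v$. This means that, in passing from $R$ to $R'$, the horizontal range can only grow and the vertical range can only shrink. In particular, $R_{ij}\sqsubseteq R_{i'j'}$ whenever $i\le i'$ and $j\le j'$.

Let $\prec_R$ be the order of $X$ by score, with ties broken lexicographically by $(p_x,p_y)$. Let $A(R)$ consist of the first $k$ points in this order. For two points $p,q$, let $\delta_x$ be the length of the part of the horizontal range of $R$ lying between $p_x$ and $q_x$. Define $\delta_y$ similarly for the vertical range.

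**Lemma 2 (Exchange Lemma).** *Let $R\sqsubseteq R'$, $p\in A(R')\setminus A(R)$ and $q\in A(R)\setminus A(R')$. Then $p$ is north-west of $q$. Moreover, $\delta_x<\delta_y$ in $R$ and $\delta_x\ge\delta_y$ in $R'$.*

*Proof.* We have $q\prec_Rp$ and $p\prec_{R'}q$. If two points are comparable under $\le$, the smaller one comes first for every box. So one of $p,q$ is north-west of the other. The north-west point is lexicographically first, and the score of the other point minus its own score equals $\delta_x-\delta_y$. Hence it comes first exactly when $\delta_x\ge\delta_y$. From $R$ to $R'$, $\delta_x$ cannot decrease and $\delta_y$ cannot increase. The point that overtakes the other must therefore be the north-west one. □

Call $Z\subseteq\mathbb{R}^2$ *NW-closed* if it contains every point that is north-west of one of its points.

**Corollary 1.** *If $Z$ is NW-closed and $R\sqsubseteq R'$, then $|A(R)\cap Z|\le|A(R')\cap Z|$.*

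*Proof.* Equally many points enter and leave the cluster. If some leaving point is in $Z$, then all entering points are in $Z$. □

**Proposition 2 (Monge Property).** *For $i<i'$ and $j<j'$,*
$$\Phi[i,j]+\Phi[i',j']\le\Phi[i,j']+\Phi[i',j].$$

*Proof.* Put $\Delta=u_i-u_{i'}\ge(0,0)$ and $w(t)=u_{i'}+t\Delta$ for $0\le t\le1$. For a fixed $v$, let $m_v(t)$ be the sum of the $k$ smallest scores in the box $(w(t),v)$. All scores are continuous and piecewise linear in $t$. Hence so is $m_v$, and the set $A=A(w(t),v)$ is locally constant outside finitely many values of $t$. By (2), with finitely many exceptions,
$$m_v'(t)=\Delta_x\,|A\cap\{p:p_x<w_x(t)\}|+\Delta_y\,|A\cap\{p:p_y>w_y(t)\}| .$$
Both half-planes are NW-closed, and $(w(t),v_j)\sqsubseteq(w(t),v_{j'})$. Corollary 1 gives $m'_{v_j}\le m'_{v_{j'}}$. Integrating,
$$m_{v_j}(1)-m_{v_j}(0)\le m_{v_{j'}}(1)-m_{v_{j'}}(0).$$
This is the claim, because the terms $f$ and $g$ of (3) cancel. □

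Given a box, a point $p$ is *left* if $p_x\le u_x$, *right* if $p_x\ge v_x$, *above* if $p_y\ge u_y$, and *below* if $p_y\le v_y$. It is *inner* if it is none of these. The *type* of $p$ records these four truth values, together with a fifth one saying whether the box has height zero. Each of the five values is monotone with respect to $\sqsubseteq$. Hence a point changes type at most five times along any increasing sequence of boxes.

**Proposition 3.** *If $R_0\sqsubseteq R_1\sqsubseteq\cdots\sqsubseteq R_m$, then*
$$\sum_{t=1}^m|A(R_t)\setminus A(R_{t-1})|\le21n .$$

*Proof.* In each step, pair the entering points with the leaving points arbitrarily. Call a pair, and the two moves in it, *regular* if neither point changes type in that step. There are at most $5n$ irregular pairs, and thus at most $10n$ irregular moves.

Consider a regular pair in which $p$ enters and $q$ leaves. By Lemma 2, $p$ is north-west of $q$ and $\delta_y>0$ in the old box. For such points, $\delta_y>0$ holds exactly when the box has positive height, $p$ is not below and $q$ is not above. These conditions depend only on the types, so $\delta_y>0$ in the new box too. Lemma 2 then gives $\delta_x>0$ in the new box, so $p$ is not right and $q$ is not left.

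Consequently, a point that is left or above never leaves in a regular move, and a point that is right or below never enters in a regular move. Also, the two points of a regular pair cannot both be inner, since their scores would then be unchanged by the step.

Divide the history of each point into maximal periods of constant type. There are at most $6n$ periods in all. During a period in which the point is not inner, all its regular moves have the same direction. Entries and exits alternate, so any two of these moves are separated by an irregular move of that point. Hence non-inner points make at most $6n+10n$ regular moves. Each regular pair contains such a move, so there are at most $16n+5n$ pairs. □

## 5. Computing the entries of the matrix

We say that a set of points is *presorted* if it is given in three lists, sorted by $p_x$, by $p_y$ and by $\sigma(p)$.

### 5.1. Computing a row

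**Lemma 3.** *Let $Y$ be a presorted set of $N$ points, and let $0\le\kappa\le N$. Given boxes $(u,v_1),\dots,(u,v_m)$ with $v_1\le\dots\le v_m$, all the values $M_\kappa(Y,s_{(u,v_j)})$ can be computed in $O(N+m)$ time and space.*

*Proof.* Replace each $p$ by $(\max(p_x,u_x),\min(p_y,u_y))$, keeping multiplicities. This preserves the scores and the two coordinate orders. To restore the order by $\sigma$, split the points into four groups according to which coordinates were changed. Each group is correctly ordered in one of the given lists, and we merge the four groups.

For $v=v_j$ the score is now $s(p)=\min(p_x,v_x)+\max(p_y,v_y)$. Put
$$s^+(p)=\max(\sigma(p),\,p_x+v_y),\qquad s^-(p)=\min(\sigma(p),\,p_y+v_x).$$
If $p_x\le v_x$ then $s(p)=s^+(p)$, and otherwise both are at least $\sigma(v)$. Similarly, $s(p)$ and $s^-(p)$ are equal if $p_y\ge v_y$, and otherwise both are at most $\sigma(v)$. Thus
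$$\psi:=\min(s,\sigma(v))=\min(s^+,\sigma(v)),\qquad \chi:=\max(s,\sigma(v))=\max(s^-,\sigma(v)).$$
Both $\psi$ and $\chi$ are non-decreasing functions of $s$, and $s=\psi+\chi-\sigma(v)$. Hence
$$M_\kappa(Y,s)=M_\kappa(Y,\psi)+M_\kappa(Y,\chi)-\kappa\sigma(v).$$
Furthermore, $M_\kappa(Y,\chi)=M_{N-\kappa}(Y,-\chi)-M_N(Y,-\chi)$. Applying $(x,y)\mapsto(-y,-x)$ to the points and to the $v_j$ turns $-\chi$ into a function of the form $\min(s^+,\sigma(v))$, and reverses the order of the $v_j$. So it suffices to compute $M_\kappa(Y,\psi)$ for all $j$, for an arbitrary given $\kappa\ge1$.

Write $\lambda_j=(v_j)_y$, and let $\tau_j$ be the $\kappa$-th smallest value of $s^+$ at $v_j$. Let $\alpha_1\le\dots\le\alpha_N$ be the values $\sigma(p)$. For $i\ge\kappa$, let $\gamma_i$ be the $\kappa$-th smallest abscissa among the first $i$ points in this order. At least $\kappa$ points have $s^+\le t$ exactly when $\alpha_i\le t$ and $\gamma_i+\lambda_j\le t$ for some $i\ge\kappa$. Therefore
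$$\tau_j=\min_{i\ge\kappa}\max(\alpha_i,\gamma_i+\lambda_j).\tag{5}$$

The sequence $\gamma_i$ is non-increasing. We obtain it in $O(N)$ time by marking the points one at a time and moving a pointer backwards through the list sorted by abscissa. The sequence $\alpha_i-\gamma_i$ is non-decreasing. The minimum in (5) is attained at the last index with $\alpha_i-\gamma_i\le\lambda_j$ or at the first index with $\alpha_i-\gamma_i>\lambda_j$. One merge thus yields all the $\tau_j$. By (5), $\tau_j$ is non-decreasing and $\tau_j-\lambda_j$ is non-increasing.

The $\kappa$-th smallest value of $\psi$ is $\theta_j=\min(\tau_j,\sigma(v_j))$, and so
$$M_\kappa(Y,\psi)=\kappa\theta_j-\sum_{p\in Y}(\theta_j-s^+(p))_+ .$$
The term of $p$ vanishes unless $\sigma(p)<\theta_j$ and $p_x<\theta_j-\lambda_j$. When both conditions hold, it equals $\theta_j-\sigma(p)$ if $p_y\ge\lambda_j$, and $\theta_j-\lambda_j-p_x$ otherwise. We maintain the number of points of each of these two kinds, together with the sum of $\sigma(p)$ over the first kind and the sum of $p_x$ over the second.

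To do so, we keep one pointer for each of the thresholds $\theta_j$, $\theta_j-\lambda_j$ and $\lambda_j$ in the corresponding sorted list. The first and third thresholds are non-decreasing in $j$. The second equals $\min(\tau_j-\lambda_j,(v_j)_x)$, the minimum of a non-increasing and a non-decreasing sequence, so it changes direction at most once. The pointers therefore make $O(N)$ steps, each costing constant time. □

### 5.2. Discarding points

A *block* is a product $I\times J=[i_1,i_2]\times[j_1,j_2]$ of intervals of row and column indices. A *representation* of the block consists of a presorted set $Y\subseteq X$, an integer $\kappa$ and tables $(f_i)_{i\in I}$, $(g_j)_{j\in J}$, such that:

1. the set $A(R_{ij})\setminus Y$ is the same for all $(i,j)\in I\times J$, and has $k-\kappa$ points;
2. $\Phi[i,j]=f_i+g_j+2M_\kappa(Y,s_{R_{ij}})$ for all $(i,j)\in I\times J$.

In particular, $A(R_{ij})\cap Y$ consists of the first $\kappa$ points of $Y$ under $\prec_{R_{ij}}$. A representation restricts to every sub-block. By (3), the whole matrix has a representation with $Y=X$, whose tables are computed in $O(n)$ time after sorting.

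The *corners* of the block are the boxes $R^-=R_{i_1j_1}$ and $R^+=R_{i_2j_2}$. Let $d=|A(R^+)\setminus A(R^-)|$, and let $e$ be the number of points of $X$ whose types in $R^-$ and $R^+$ differ.

**Lemma 4.** *In $O(|Y|+|I|+|J|)$ time and space, a representation of a block can be replaced by one whose point set has size $O(d+e)$.*

*Proof.* Compute $A(R^-)\cap Y$ and $A(R^+)\cap Y$ by selection; this gives $d$. Keep all points of $Y$ whose types in the two corners differ. Divide the remaining points of $Y$ into at most 32 classes according to their type.

Every box $R$ of the block satisfies $R^-\sqsubseteq R\sqsubseteq R^+$, so the points of a class $C$ keep their type throughout the block. Their projections onto $R$ either all retain their abscissae or all receive a common abscissa, and the type decides which. The same holds for the ordinates. Score differences within $C$ are therefore constant on the block. Hence $\prec_R$ induces one fixed order on $C$, and $A(R)\cap C$ is an initial segment of it.

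The conditions defining $C$ show that $C=Y\cap P$, where $P$ is a product of two intervals. Let $Z_1$ be the set of points $p$ with $p_x\le q_x$ and $p_y\ge q_y$ for some $q\in P$, and let $Z_2=Z_1\setminus P$. The set $Z_1$ is NW-closed. So is $Z_2$, because $P$ contains the rectangle spanned by any two of its points. By Corollary 1, for $Z=Z_1$ and for $Z=Z_2$,
$$0\le|A(R)\cap Z|-|A(R^-)\cap Z|\le|A(R^+)\cap Z|-|A(R^-)\cap Z|\le d .$$
Subtract these bounds, and recall that $A(R)\setminus Y$ is constant. With $c=|A(R^-)\cap C|$, we obtain
$$c-d\le|A(R)\cap C|\le c+d .$$
Thus the points of $C$ of rank at most $c-d$ always belong to $A(R)$, and those of rank greater than $c+d$ never do. We find both groups by selection and delete them from the three lists. At most $2d$ points of each class remain.

Let $D$ be the set of deleted points that always belong to $A(R)$. We decrease $\kappa$ by $|D|$, and we must add $2\sum_{p\in D}s_{R_{ij}}(p)$ to $f_i+g_j$. By (2), this quantity is the sum of a constant and four functions, each of a single coordinate of $u_i$ or $v_j$. These coordinates are monotone in $i$ or $j$. Merging them with the sorted lists of $D$ and using prefix sums, we update both tables within the stated time. □

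## 6. Solving the plain problem under Manhattan norm

The algorithm finds all row minima of the matrix. It works in rounds, and each round treats the middle row of every current block.

**Algorithm 1.** Solving 2-SCC-2 under $\ell_1$ norm

```
Input:  a set X of n points in the plane; an integer k, 1 <= k <= n/2.
Output: an optimal partition {A, B} of X with |A| = k.
 1: translate X so that the origin is a centroid of X;  best := +infinity
 2: for each of the four reflections of X do
 3:    presort X and compute the chains U and V
 4:    Blocks := the list containing the whole matrix, represented
                 with Y = X (the empty list if U or V is empty)
 5:    while Blocks is not empty do
 6:       Next := the empty list
 7:       for each block [i1,i2] x [j1,j2] of Blocks, in order, do
 8:          reduce its representation by Lemma 4
 9:          i := floor((i1 + i2)/2)
10:          compute Phi[i,j1], ..., Phi[i,j2] by Lemma 3
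11:          j := a column attaining the least of these values
12:          if Phi[i,j] < best then
                 best := Phi[i,j];  store R_ij and the reflection
13:          append to Next the non-empty blocks among
                 [i1,i-1] x [j1,j] and [i+1,i2] x [j,j2],
                 each with the restriction of the reduced representation
14:       Blocks := Next
15: compute A(R) for the stored box R and reflection
16: return {A(R), X \ A(R)} in the original coordinates
```

**Theorem 1.** *Algorithm 1 returns an optimal solution of 2-SCC-2 under the Manhattan norm.*

*Proof.* We claim that every row of a current block attains its minimum over the whole row in some column of that block. This is true initially. Suppose it holds for the block under treatment, so that $j$ minimizes row $i$. For $i'<i$ and $j'>j$, Proposition 2 gives
$$\Phi[i',j]-\Phi[i',j']\le\Phi[i,j]-\Phi[i,j']\le0 .$$
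Thus the rows before $i$ do not need the columns after $j$. Symmetrically, the rows after $i$ do not need the columns before $j$. This proves the claim.

Every row is eventually a middle row, so the algorithm finds the least entry of the four matrices. By Lemma 1 and Proposition 1, this entry is $W^*$. The returned partition has weight at most $\Phi(R)=W^*$. □

**Theorem 2.** *For every $k$, Algorithm 1 takes $O(n\log n)$ time and $O(n)$ space.*

*Proof.* Outside the while loop, the work consists of sorting and linear-time operations. The number of rows in a block is at least halved in each round, so there are $O(\log n)$ rounds for each reflection.

Let $I_1\times J_1,\dots,I_r\times J_r$ be the blocks of one round. By induction, $\max I_t<\min I_{t+1}$ and $\max J_t\le\min J_{t+1}$. Hence
$$\sum_t(|I_t|+|J_t|)\le2|U|+|V|=O(n),$$
and the corners of the blocks satisfy
$$R_1^-\sqsubseteq R_1^+\sqsubseteq R_2^-\sqsubseteq\cdots\sqsubseteq R_r^+ .$$
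The parameters of Lemma 4 therefore satisfy $\sum_te_t\le5n$ and, by Proposition 3, $\sum_td_t\le21n$. So the point sets produced by line 8 have total size $O(n)$, with a constant that does not depend on the round. The sets handed to the next round have at most twice that total size.

By Lemmas 3 and 4, each round takes $O(n)$ time and space. Only two consecutive rounds are stored at any moment. □

## 7. A lower bound for every cluster size

We use Ben-Or's theorem [3]: an algebraic computation tree that accepts a subset of $\mathbb{R}^N$ with $C$ connected components has depth at least $c_1\log C-c_2N$, for absolute constants $c_1,c_2>0$.

Fix $K\ge2$, and put $h=\lfloor K/2\rfloor$ and $h'=\lceil K/2\rceil$. For reals $t_1\le\dots\le t_K$, the sum of the distances from a median is $\sum_{i=1}^h(t_{i+h'}-t_i)$. Given $z\in[1,N]^N$, let $w(z)$ be the least such sum over all choices of $K$ terms from the list
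$$1-K,\ 2-K,\ \dots,\ 0,\ z_1,\ \dots,\ z_N.\tag{6}$$

**Lemma 5.** *A vector $z\in[1,N]^N$ is a permutation of $(1,\dots,N)$ if and only if*
$$\sum_i z_i=\sum_i i,\qquad \sum_i z_i^2=\sum_i i^2,\qquad w(z)\ge hh' .$$

*Proof.* The conditions are necessary, because distinct integers satisfy $t_{i+h'}-t_i\ge h'$.

Conversely, assume the conditions and sort $z$ increasingly. Put $P_j=\sum_{i=1}^j(z_i-i)$, with $P_j=0$ for $j\le0$, and put $D_j=P_j-P_{j-h}$. The $K$ consecutive terms of (6) ending at $z_j$ give the sum $hh'+D_j-D_{j-h'}$. Hence $D_j\ge D_{j-h'}$ for $1\le j\le N$. By induction all $D_j$ are non-negative, and then so are all $P_j$. Since $P_N=0$, summation by parts gives
$$0=\sum_{i=1}^N(P_i-P_{i-1})(z_i+i)=-\sum_{i=1}^{N-1}P_i\,(z_{i+1}-z_i+1).$$
Thus every $P_i$ vanishes, and $z_i=i$ for all $i$. □

**Theorem 3.** *An algebraic computation tree solving 2-SCC-2 under the Manhattan norm, for given $n$ and $k$ with $2\le k\le n/2$, has depth $\Omega(n\log n)$. The implied constant does not depend on $k$.*

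*Proof.* The weight of a given partition can be computed in $O(n)$ operations, so we may assume that the tree computes $W^*$. Let $n\ge7$ and $N=\lfloor n/7\rfloor$. Set $K=k$ if $k<n/3$, and $K=n-k$ otherwise. Set $r=n-K-N$.

In the first case $r-K=n-2k-N>N$. In the second case $r=k-N>N$ and $K-r=n-2k+N$. In both cases, therefore,
$$r>N,\qquad |K-r|\ge N,\tag{7}$$
and the second inequality is strict unless $n=2k$.

Let $z\in[1,N]^N$ have distinct entries, and put $H=n^2$. Our instance consists of the $K+N$ *near* points $(t,-t)$, with $t$ in the list (6), and the $r$ *far* points $(H+i,H+i)$, with $1\le i\le r$. Every near point is at distance $2(H+i)$ from the $i$-th far point.

Call a feasible partition *pure* if it has a cluster of size $K$ containing only near points. Its other cluster then has $N$ near points and all $r$ far points. Since $r>N$, that cluster has a centroid at a far point whose index depends only on $N$ and $r$. Its weight is thus a number $c_0$ independent of $z$ and of the partition. Using $(H,H)$ as a centre shows that $c_0\le2HN+n^2$. The best pure partition has weight
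$$c_0+2w(z)\le2HN+n^2+2hh'<2H(N+1).$$

Now take a partition that is not pure, and let a cluster of size $K$ contain $j\ge1$ far points. Match near points with far points inside each cluster. The number of disjoint pairs obtained is
$$\min(j,K-j)+\min(N+j,r-j)=\min(N+2j,\ r,\ K+N,\ K+r-2j).$$
The first three terms exceed $N$. As $j\le\min(K,r)$, the last term is at least $|K-r|$. By (7) it also exceeds $N$, unless $n=2k$ and $j=r$. In that exceptional case the other cluster consists of $K$ near points, so the partition would be pure. Hence there are at least $N+1$ pairs. By the triangle inequality each pair contributes at least $2H$ to the weight, and the partition is not optimal.

It follows that $W^*=c_0+2w(z)$. With $O(n)$ further operations we can therefore test whether $z\in[1,N]^N$ and whether the conditions of Lemma 5 hold. We reject whenever an operation is undefined, which at most doubles the depth. Among vectors with distinct entries, the resulting tree accepts exactly the permutations of $(1,\dots,N)$. Each permutation is then an isolated point of the accepted set, so that set has at least $N!$ components. Ben-Or's theorem completes the proof. □

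## 8. Solving the full problem

### 8.1. Manhattan norm

Run Algorithm 1 for each $k$, and keep only the optimal weight, the box and the reflection. From these data the corresponding partition is recovered in $O(n)$ time by selection. This gives the following result.

**Corollary 2.** *Under the Manhattan norm, the full 2-SCC-2 problem can be solved in $O(n^2\log n)$ time and $O(n)$ space. The same bounds hold for 2-clustering without size constraints.*

### 8.2. Euclidean norm

Here the improvement is a direct application of the topological sweep of Edelsbrunner and Guibas [8]. Given $n$ non-vertical lines, no two parallel and no three concurrent, their algorithm runs in $O(n^2)$ time and $O(n)$ space. It maintains a permutation of the lines under $\binom n2$ adjacent transpositions. The prefixes that occur are exactly the sets of lines lying above a face of the arrangement.

**Proposition 4.** *Under the Euclidean norm, the full 2-SCC-2 problem for $n$ points with no three collinear can be solved in $O(n^2)$ time and $O(n)$ space.*

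*Proof.* Move the mean of $X$ to the origin, and write $S_A=\sum_{p\in A}p$. By [14, Proposition 1 and Corollary 1], a partition with $|A|=k$ has weight
$$\sum_{p\in X}\|p\|_2^2-\frac{n}{k(n-k)}\|S_A\|_2^2,$$
and the clusters of an optimal partition are strictly separated by a line.

A shear makes the abscissae distinct without changing which subsets are separable. In the sheared coordinates, associate with $p$ the line $t\mapsto p_xt+p_y$. The separable subsets are then the prefixes occurring in the sweep and their complements.

During the sweep, maintain all prefix sums in the unsheared coordinates. A transposition changes only one of them, and the complement of a set with sum $S$ has sum $-S$. So, at constant cost per transposition, we can record for each $k$ a longest vector $S=S_A$ among the separable sets of size $k$.

This vector determines the optimal weight. It also describes an optimal cluster, namely $k$ points having the largest inner products with $S$. Indeed, their sum $S'$ satisfies $\langle S',S\rangle\ge\|S\|_2^2$, and hence $\|S'\|_2\ge\|S\|_2$. □

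## 9. Conclusions

Under the Manhattan norm, size constrained 2-clustering in the plane has complexity $\Theta(n\log n)$ for every $2\le k\le n/2$, although the number of separable clusters may be quadratic. By a linear change of coordinates, the same holds for sums of distances in any norm whose unit ball is a parallelogram, including $\ell_\infty$.

Two questions remain open. The first is whether the full Manhattan problem can be solved in subquadratic time. The second is whether the plain Euclidean problem can also be solved in $O(n\log n)$ time for every $k$.
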